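\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\CV}{\mathrm{CV}}
\newcommand{\avg}{\mathrm{avg}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\av}[1]{[\![#1]\!]}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{myexample}{Example}

\title{Coverage rate inference for selective prediction-set models\\ with any number of folds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A selective prediction-set (SPS) model either abstains or reports a prediction set.
Feng, Sondhi, Perry and Simon proved that $K$-fold cross-validation estimates the coverage rate of an SPS ensemble with an asymptotically normal error.
Their theorem requires a fixed $K$ and a convergent training procedure, and their ensemble reports the set of a randomly chosen member.
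We extend the theorem to every number of folds, including leave-one-out.
The extension covers bounded interval-valued procedures whose interaction terms decay geometrically and whose variance is polylogarithmically small, when the outcome has a bounded conditional density.
Averaging any procedure over subsamples produces the geometric decay.
As a result, the out-of-bag estimate is asymptotically normal around the coverage rate of a single averaged interval trained on all the data.
For subsamples of size $o(n/\log^{14}n)$, the underlying procedure need not converge or be stable.
The main step is a nearly linear bound on the number of pairs of observations that decide each other's coverage.
\end{abstract}

\section{Introduction}

A model that may abstain can pass its hardest cases to an expert and give a prediction interval for the rest.
Before using such a model, one needs to know how often the reported intervals contain the outcome.
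\citet[Theorem~3]{feng} answer this question with $K$-fold cross-validation (CV).
They show that the pooled estimate of coverage is asymptotically normal, with the variance one would obtain from $n$ fresh observations.

That theorem has three restrictions.
The number of folds is fixed, and the fitted models must converge to a limit.
Also, the model being evaluated is a lottery among $K$ fits, so the same patient can receive $K$ different intervals, none of which uses all the data.
Averaging the fits would be more natural, but no observation is held out from the average.

Later work relaxes the first two restrictions through stability of the loss.
\citet{bayle} allow any $K$ if replacing one training observation changes the centered loss by $o(1/n)$ in mean square.
Alternatively, they need the variance of the fitted loss about a deterministic function to be, roughly, $o(1/K)$.
Related limit theorems are due to \citet{austern} and \citet{fava25}, and \citet{nguyen} give sharp concentration for uniformly stable losses.
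\citet{fava26} permits less stable losses, but assumes a locality condition on the effects that observations have on each other.
Loss stability is a severe requirement for coverage.
Moving an endpoint by $\Delta$ changes the coverage indicator by order $\Delta$ in mean square, rather than $\Delta^2$.

Another literature assumes only that the predictions are stable, and proves consistency and finite-sample bounds for the coverage of leave-one-out intervals \citep{steinberger,amann,liang}.
Bagging \citep{breiman} supplies this kind of stability for every bounded procedure \citep{soloff}.
For out-of-bag intervals, there are also marginal guarantees \citep{kim} and consistency results \citep{zhang}.
However, the mean-square stability that bagging guarantees does not imply a root-$n$ error, as Example~\ref{ex:parity} shows.

The first part of this paper extends the theorem of Feng et al.\ to all $K$ between $2$ and $n$, and contains it as a special case.
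We replace their limiting model by a reference procedure with rapidly decaying high-order interactions.
The loss stability of such a procedure can be as large as $n^{-1/2}$ up to logarithms, and we impose no locality condition.
The second part applies the result to averages over subsamples.
To our knowledge, it gives the first central limit theorem for the out-of-bag coverage of an averaged interval with an arbitrary base procedure.

Section~\ref{sec:setup} fixes notation.
Section~\ref{sec:folds} treats an arbitrary number of folds, and Section~\ref{sec:avg} treats averaged models.
All proofs are in the Appendix.

\section{Background and notation: SPS models}
\label{sec:setup}

Let $Z_i=(X_i,Y_i)$, $i=1,\dots,n$, be iid from $P$, and write $Pf=\int f\,dP$.
An SPS model is a triple of functions $(\psi,\ell,u)$ of $x$.
It accepts $x$ with probability $\psi(x)$ and then reports $[\ell(x),u(x)]$.
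Its coverage rate among accepted cases is
\[
\theta=\frac{PW}{P\psi},\qquad W(x,y)=\psi(x)\,\ind\{\ell(x)\le y\le u(x)\},
\]
where $0/0=0$.
We make two standing assumptions: all three functions take values in $[0,1]$, and $Y$ given $X$ has a density bounded by a constant $L\ge1$.
The first can be arranged by clipping the endpoints to a fixed range and rescaling.
The outcome itself may be unbounded, and the covariates are arbitrary.
Training procedures are measurable, and both they and $P$ may change with $n$.

Divide the observations into $K\ge2$ folds of equal size.
Let $(\psi_i,\ell_i,u_i)$ and $W_i$ belong to the model trained without the fold containing $i$.
The lottery ensemble of \citet{feng} has coverage rate
$\theta^{\CV}=\sum_iPW_i/\sum_iP\psi_i$, and their estimator is
\begin{equation}
\check\theta=\frac{\check\gamma}{\check q},\qquad
\check\gamma=\frac1n\sum_{i=1}^nW_i(Z_i),\qquad
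\check q=\frac1n\sum_{i=1}^n\psi_i(X_i).
\label{eq:est}
\end{equation}
We use the pooled variance estimator
\begin{equation}
\check\sigma^2=\frac1{n\check q^{\,2}}\sum_{i=1}^n\{W_i(Z_i)-\check\theta\,\psi_i(X_i)\}^2,
\label{eq:var}
\end{equation}
which is defined even when each fold holds one observation.

\section{Statistical inference with any number of folds}
\label{sec:folds}

\subsection{Procedures with decaying interactions}

Consider a deterministic procedure trained on an iid sequence $D$.
For each $r\in\{\psi,\ell,u\}$ and each $x$, the decomposition of \citet{hoeffding} writes the fitted value as
\[
r(x;D)=\sum_{k\ge0}r^{(k)}(x;D).
\]
The terms are orthogonal, and $r^{(k)}$ collects the interactions among exactly $k$ training observations.
With $X$ an independent test covariate, put
\[
w_k=\sum_{r\in\{\psi,\ell,u\}}\E\, r^{(k)}(X;D)^2.
\]
For $\kappa\ge1$ and $0\le\delta\le1$, we call the procedure \textbf{$(\kappa,\delta)$-regular} if
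\begin{equation}
\sum_{k\ge1}e^{k/\kappa}w_k\le\delta^2.
\label{eq:regular}
\end{equation}
The terms of order zero form the \textbf{mean model} $(\psi_0,\ell_0,u_0)$, with associated function $W_0$.
Set
\[
q_n=P\psi_0,\qquad \theta_n=\frac{PW_0}{q_n},\qquad
\sigma_n^2=\frac{P(W_0-\theta_n\psi_0)^2}{q_n^2}.
\]
We say that the mean model is \textit{nondegenerate} if $q_n$ stays away from $0$ and $\theta_n$ stays away from $0$ and $1$.

Our main estimate says that cross-validating a regular procedure is almost the same as evaluating its mean model on fresh data.

\begin{lemma}
\label{lem:main}
Suppose that the procedure is $(\kappa,\delta)$-regular and $n\ge3$.
For $f\in\{\psi,W\}$, let
\[
R_n=\frac1{\sqrt n}\sum_{i=1}^n\big\{(f_i-f_0)(Z_i)-P(f_i-f_0)\big\}.
\]
There is a constant $C_\kappa$, depending only on $\kappa$, such that for every number of folds
\[
\E R_n^2\le C_\kappa L\,\delta^{1/2}(\log n)^{7/2}.
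\]
\end{lemma}

\noindent
Two terms of $R_n$ are correlated only through the event that each observation moves a fitted threshold across the other.
Dropping either half of this event gives a bound of order $L\delta\sqrt n$.
The proof keeps both halves.
It shows that a threshold which many observations can move is too variable to stay close to those observations.

\subsection{Coverage rate for the cross-validated ensemble}

The procedure being cross-validated need not be regular, and it may use independent random seeds.
It only has to be close to a regular \textit{reference} procedure.
Let $(\psi,W)$ and $(\psi^*,W^*)$ be the outputs of the two procedures on the same $n-n/K$ observations, and put
\[
\varepsilon_n=\E\, P\big\{(\psi-\psi^*)^2+(W-W^*)^2\big\}.
\]

\begin{theorem}
\label{thm:folds}
Let $2\le K=K_n\le n$, and fix $\kappa$.
Suppose that there is a $(\kappa,\delta_n)$-regular reference procedure with nondegenerate mean model, such that
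\[
K_n\varepsilon_n\to0\qquad\text{and}\qquad\delta_n\log^7n\to0.
\]
Then
\begin{equation}
\sqrt n(\check\theta-\theta^{\CV})
=\frac1{\sqrt n}\sum_{i=1}^n\frac{W_0(Z_i)-\theta_n\psi_0(X_i)}{q_n}+o_p(1).
\label{eq:linear}
\end{equation}
Moreover, $\check\sigma-\sigma_n\to_p0$ and $\sqrt n(\check\theta-\theta^{\CV})/\check\sigma\to_dN(0,1)$.
If the reference procedure ignores its data, these conclusions hold for arbitrary prediction sets and without the density bound.
\end{theorem}

\noindent
Theorem~3 of \citet{feng} is the case in which $K$ is fixed and the reference procedure always returns the limiting model.
Then $\delta_n=0$, and $\varepsilon_n\to0$ is their convergence assumption in the form their proof uses.
At the other extreme, a regular procedure can serve as its own reference.
Then $\varepsilon_n=0$ and $K$ is unrestricted.

Two examples compare Theorem~\ref{thm:folds} with conditions based on stability.
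In both, $X$ is a fair sign, $Y$ is independent and uniform on $[0,1]$, $\psi\equiv1$ and $\ell\equiv0$.

\begin{myexample}[Loss stability can fail]
Let $u$ be the average of $\frac12+\frac14\mathrm{sign}(\sum_{j\in S}X_j)$ over all subsets $S$ of the training set with odd size $s\asymp n/\log^{15}n$.
By \eqref{eq:bagregular} below, Theorem~\ref{thm:folds} applies for every $K$.
Flipping one $X_j$ typically moves $u$ by order $\sqrt s/n$.
The loss stability is therefore of order $n^{-1/2}\log^{-15/2}n$, far above the $o(1/n)$ required by \citet[Theorem~2]{bayle}.
The endpoint fluctuates by order $\sqrt{s/n}$, so their Theorem~3 covers only polylogarithmic $K$.
\end{myexample}

\begin{myexample}[Mean-square stability of the endpoints is not enough]
\label{ex:parity}
Let $a=n^{-2/5}$ and
\[
u(x;D)=\frac12+a\,x\prod_{j\in D:\,|Y_j-1/2|\le a}X_j.
\]
Every fit has coverage $1/2$, and the fits converge at rate $a$.
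Replacing one observation by an independent copy changes $u$ by at most $16a^3=16n^{-6/5}$ in mean square.
Take $K=n$, and let $S\in\{-1,1\}$ be the product above over the full sample.
Almost surely, observation $i$ is covered exactly when $Y_i\le1/2+aS$.
Hence $|\check\theta-\theta^{\CV}|=n^{-2/5}+O_p(n^{-1/2})$, and the central limit theorem fails.
\end{myexample}

\section{Coverage rate for an averaged SPS model}
\label{sec:avg}

Take any base procedure, possibly randomized, that trains on $s=s_n$ observations, where $\limsup s/n<1$.
Its variance is
\[
v_n=\sum_{r\in\{\psi,\ell,u\}}\E\,\Var\{r(X;D)\mid X\}\le\frac34,
\]
and its mean model is obtained by averaging over the data and the seed.

Fit the base procedure to $B\ge n$ subsamples of size $s$.
Each is drawn without replacement, in random order, and independently of the others.
The \textbf{averaged model} is the average of the $B$ triples $(\psi,\ell,u)$.
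Like the lottery ensemble, it accepts with the average acceptance probability, but it reports just one interval for each $x$.
Let $\theta^{\avg}$ be its coverage rate.

In this section, $(\psi_i,\ell_i,u_i)$ is the average of the members whose subsample omits $i$, or a fixed model if there are none.
Formulas \eqref{eq:est} and \eqref{eq:var} then give out-of-bag estimates, which require no further training.

\begin{theorem}
\label{thm:avg}
For every base procedure,
\[
\check q\,|\check\theta-\theta^{\avg}|=O_p\big(n^{-1/2}\log^{7/4}n\big).
\]
Suppose also that the mean model is nondegenerate, $nv_n/B\to0$, and
\begin{equation}
\frac sn\,v_n\log^{14}n\to0.
\label{eq:rate}
\end{equation}
Then $\check\sigma-\sigma_n\to_p0$ and
\begin{equation}
\sqrt n(\check\theta-\theta^{\avg})/\check\sigma\to_dN(0,1).
\label{eq:cltavg}
\end{equation}
\end{theorem}

\noindent
There are two ways to meet \eqref{eq:rate}.
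First, keep the training size $s=n-n/K$ of \citet{feng}, with $K$ fixed, and take $B=n$.
It then suffices that the fits converge in root mean square at rate $o(\log^{-7}n)$, and the asymptotic variance equals theirs.
Second, take $s=o(n/\log^{14}n)$ and $B/n\to\infty$.
Then \eqref{eq:cltavg} holds for \textit{every} base procedure with a nondegenerate mean model.

Convergence with no rate gives only $v_n\to0$.
This is enough if the interval is widened by a vanishing amount, drawn once at random.

\begin{theorem}
\label{thm:margin}
Suppose that the mean model is nondegenerate, $\tau_n\to0$ and $v_n/\tau_n\to0$.
Draw $t$ uniformly from $[0,\tau_n]$, independently of the data and the training.
Replace $[\ell,u]$ by $[\ell-t,u+t]$ in the averaged model and in the out-of-bag models.
Then $\check\sigma-\sigma_n\to_p0$ and \eqref{eq:cltavg} holds.
\end{theorem}

\section{Discussion}

Cross-validation can estimate the coverage of a single interval trained on the whole sample, with the precision of a fresh sample of equal size.
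The property that makes this possible is the decay of high-order interactions, which the analyst can enforce by averaging.

We have not optimized the powers of $\log n$, and they should not be used to choose $s$ in practice.
We do not know whether Theorem~\ref{thm:margin} holds with $t=0$.
The extension beyond a constant reference procedure also relies on continuous outcomes and probabilistic acceptance.
It does not cover acceptance by majority vote or deterministic sets for categorical outcomes.

\appendix

\section{The variance bound for regular procedures}

This section proves Lemma~\ref{lem:main}.
If $\delta=0$, then $R_n=0$ almost surely, so assume $\delta>0$.
The symbol $\lesssim$ hides a constant that depends only on $\kappa$.

\subsection{Difference operators}

Let $Q$ be a probability law on a space $\mathcal O$, and let $z\sim Q^n$.
Give $\Omega=\{1,\dots,n\}\times\mathcal O$ the product $\mu$ of counting measure and $Q$, so that $\mu(\Omega)=n$.
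Put $H=L_2(\mu)$.
For $\zeta=(j,o)\in\Omega$, let $z^\zeta$ be $z$ with its $j$th coordinate replaced by $o$.
For a bounded function $F$ of $z$ with values in a Hilbert space, define
\[
F^\zeta(z)=F(z^\zeta),\quad
\nabla_\zeta F=F^\zeta-F,\quad
\|\nabla F\|^2=\int\|\nabla_\zeta F\|^2d\mu(\zeta),\quad
\cN F=\sum_{j=1}^n(F-\E_jF),
\]
where $\E_j$ integrates out $z_j$.
If $F$ is real, then $\nabla F$ takes values in $H$.
The operator $\cN$ multiplies the Hoeffding component of order $k$ by $k$, and $\nabla$ does not increase the order.
Under $Q^n\otimes\mu$, the pairs $(z,z^\zeta)$ and $(z^\zeta,z)$ have the same law.
This symmetry gives
\begin{equation}
\E\int\langle\nabla_\zeta F,\nabla_\zeta F'\rangle\,d\mu(\zeta)=2\,\E\langle F,\cN F'\rangle.
\label{eq:dirichlet}
\end{equation}

The next lemma is a discrete form of the standard bound for the Skorokhod integral \citep{nualart}.

\begin{lemma}
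\label{lem:ibp}
If $F$ is real and $h$ takes values in $H$, then
\[
|\E\langle h,\nabla F\rangle|\le2(\E F^2)^{1/2}\big(\E\|h\|^2+\E\|\nabla h\|^2\big)^{1/2}.
\]
\end{lemma}

\begin{proof}
Exchanging $z_j$ and $o$ gives $\E\langle h,\nabla F\rangle=\E[F\sum_j\xi_j]$, where
\[
\xi_j(z)=\int\big\{h(z^{(j,o)})(j,z_j)-h(z)(j,o)\big\}\,dQ(o)
\]
satisfies $\E_j\xi_j=0$.
The operators $I-\E_j$ are commuting orthogonal projections, so $\E\xi_i\xi_j=\E[(I-\E_j)\xi_i\cdot(I-\E_i)\xi_j]$.
Therefore
\[
\E\Big(\sum_j\xi_j\Big)^2\le\sum_j\E\xi_j^2+\sum_{i\ne j}\E\{(I-\E_i)\xi_j\}^2.
\]
The linear map from $h(\cdot)(j,\cdot)$ to $\xi_j$ has $L_2$ norm at most $2$ and commutes with $\E_i$ for $i\ne j$.
The right side is thus at most $4\E\|h\|^2+2\E\|\nabla h\|^2$.
Apply the Cauchy--Schwarz inequality.
\end{proof}

\subsection{Reduction to mutually pivotal pairs}
\label{sec:reduction}

Enlarge each observation to $o=(x,y,v,\tilde x,\tilde y,\tilde v)$.
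Here $(x,y)$ and $(\tilde x,\tilde y)$ have law $P$, the variables $v$ and $\tilde v$ are uniform on $[0,1]$, and these four parts are independent.
Let $Q$ be the law of $o$ and $z$ the enlarged sample.
The procedure sees only the original observations.
For $f=W$ and $i=0,\dots,n$, put
\[
F_i(x,y,v)=\ind\{v\le\psi_i(x)\}\,\ind\{\ell_i(x)\le y\le u_i(x)\},
\]
and for $f=\psi$ omit the second factor.
Define
\[
\Phi_i(o;z)=(F_i-F_0)(x,y,v)-(F_i-F_0)(\tilde x,\tilde y,\tilde v),\qquad \xi_i=\Phi_i(z_i;z).
\]
The conditional expectation of $n^{-1/2}\sum_i\xi_i$ given the original data is $R_n$.
Hence $\E R_n^2\le n^{-1}\E(\sum_i\xi_i)^2$.
The density bound and \eqref{eq:regular} give
\begin{equation}
\E\xi_i^2\le2L\sum_{r\in\{\psi,\ell,u\}}\E|r_i(X)-r_0(X)|\lesssim L\delta.
\label{eq:diag}
\end{equation}

The function $\Phi_i(o;z)$ does not depend on $z_i$ and integrates to zero over $o$.
For $i\ne j$, it follows that
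\begin{equation}
\E\xi_i\xi_j=\E\iint\nabla_{(j,o')}\Phi_i(o;z)\;\nabla_{(i,o)}\Phi_j(o';z)\,dQ(o)\,dQ(o').
\label{eq:cov}
\end{equation}
Indeed, on expanding the product, the term with both replacements is $\E\xi_i\xi_j$, and each other term vanishes after integration over $o$ or $o'$.
Calculations of this kind go back at least to \citet{devroye}; see also \citet{bayle}.

The data enter $\Phi_i$ through six comparisons, which we call \textit{channels}.
They compare $\psi_i(x)$ with $v$, $\ell_i(x)$ with $y$, $u_i(x)$ with $y$, and likewise with tildes.
Fix a channel and $\omega=(i,o)\in\Omega$.
Write $r_\omega(z)$ for the fitted value, $y_\omega$ for the number it is compared with, and $g_\omega=\nabla r_\omega$.
We will use the following fact repeatedly.
\begin{quote}
(D) The function $r_\omega$ depends on $\omega$ only through $i$ and the channel's covariate. Given these, $y_\omega$ has a density bounded by $L$.
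\end{quote}
The replacement $\omega'$ can change the comparison only if
\[
\Pi(\omega,\omega')=\ind\{|y_\omega-r_\omega|\le|g_\omega(\omega')|\}
\]
equals one.
Thus $|\nabla_{\omega'}\Phi_i(o;z)|$ is at most the sum of $\Pi(\omega,\omega')$ over the channels.
For two channels, the second marked by primes, let
\[
\Gamma=\E\iint\Pi(\omega,\omega')\,\Pi'(\omega',\omega)\,d\mu(\omega)\,d\mu(\omega').
\]
This is the expected number of mutually pivotal pairs.
By \eqref{eq:diag} and \eqref{eq:cov},
\begin{equation}
\E R_n^2\lesssim L\delta+n^{-1}\max\Gamma,
\label{eq:reduce}
\end{equation}
where the maximum is over pairs of channels.

\subsection{Size of the differences}

For a family $F_\omega(z)$, write $\av{F}^2=n^{-1}\int\E\|F_\omega\|^2d\mu(\omega)$.
Put $\Lambda=\log^3n$.

\begin{lemma}
\label{lem:size}
In each channel, $\av{g}+\av{\cN g}\lesssim\delta$.
Moreover, there are functions $\varrho_\omega(z)\ge0$ with $\av{\varrho}\lesssim\delta n^{-7}$ such that, pointwise,
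\[
\|\cN g_\omega\|+\|\nabla g_\omega\|\lesssim\Lambda+\varrho_\omega.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:regular}, $\av{r^{(k)}}\le\delta e^{-k/(2\kappa)}$ for $k\ge1$.
Identity \eqref{eq:dirichlet} gives $\av{\nabla r^{(k)}}=\sqrt{2k}\,\av{r^{(k)}}$, and applying $\cN$ costs at most a further factor $k$.
Summing over $k$ proves the first claim.

Now fix $\omega$ and omit it from the notation.
For $0\le\rho\le1$, let $T_\rho F(z)$ be the mean of $F$ under the product law $\nu$ that keeps each $z_j$ with probability $\rho$ and otherwise redraws it from $Q$.
Then $T_\rho F=\sum_k\rho^kF^{(k)}$.
At $\rho=1$, this polynomial has value $F$ and derivative $\cN F$.

The number $T_\rho\nabla r(z)(j,o)$ is the first-order Hoeffding component of $r$ in coordinate $j$ \textit{under $\nu$}, evaluated at $o$.
Similarly, the entries of $T_\rho\nabla\nabla r(z)$ at two different coordinates are the second-order components under $\nu$, each occurring twice.
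Its entries at equal coordinates are those of $-T_\rho\nabla r(z)$.
Every marginal of $\nu$ dominates $(1-\rho)Q$, and $\Var_\nu(r)\le1/4$.
Orthogonality under $\nu$ therefore gives, for every $z$ and $\rho<1$,
\begin{equation}
\|T_\rho\nabla r(z)\|\le(1-\rho)^{-1/2},\qquad
\|T_\rho\nabla\nabla r(z)\|\le(1-\rho)^{-1}.
\label{eq:bessel}
\end{equation}

Let $d=\lceil20\kappa\log n\rceil$, and split $r=r^{\le}+r^{>}$ at order $d$.
Then $\av{r^{>}}\le\delta n^{-10}$.
Put
\[
e(z)=\sum_{k=0}^n\big\{\|(\nabla r^{>})^{(k)}(z)\|+\|(\nabla\nabla r^{>})^{(k)}(z)\|\big\}.
\]
Since $\nabla$ has $L_2$ operator norm at most $\sqrt{2n}$, we have $\av{e}\lesssim n^{3/2}\delta n^{-10}$.
For all $\rho\in[0,1]$, both $\|T_\rho\nabla r^{>}\|$ and $\|T_\rho\nabla\nabla r^{>}\|$ are at most $e$.
Also $\|\cN\nabla r^{>}\|\le ne$.

The polynomials $T_\rho\nabla r^{\le}(z)$ and $T_\rho\nabla\nabla r^{\le}(z)$ have degree at most $d$.
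By \eqref{eq:bessel}, their norms on $[0,1-d^{-2}]$ are at most $d+e$ and $d^2+e$, respectively.
We use the following consequence of the inequalities of Chebyshev and Markov \citep{rivlin}.
A polynomial of degree at most $d$, with $d\ge2$, that is bounded by $M$ on $[0,1-d^{-2}]$ has value at most $CM$ and derivative at most $Cd^2M$ in absolute value at $1$, where $C$ is an absolute constant.
This extends to Hilbert spaces by taking inner products with unit vectors.
We obtain
\[
\|\cN g\|+\|\nabla g\|\lesssim d^3+(d^2+n)e\lesssim\Lambda+ne.
\]
Take $\varrho=ne$.
\end{proof}

\subsection{Counting mutually pivotal pairs}

We bound the probability that a threshold lies in a short window by testing against a clipped linear function, as in the concentration inequalities of Stein's method \citep{chen}.
The difficulty is that the gradient of the threshold can be small, a problem familiar from polynomial threshold functions \citep{kane}.
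We handle it by projecting the gradient onto a convex set.

\begin{lemma}
\label{lem:pairs}
For every pair of channels, $\Gamma\lesssim nL(\Lambda\delta)^{1/2}\log^2n$.
\end{lemma}

\begin{proof}
Write $[t]_a=\max\{-a,\min(t,a)\}$, applied pointwise to elements of $H$.

\medskip\noindent\textit{Step 1: division into types.}
Let $M=\lceil\log_2n\rceil$.
Let $a$ range over $\{\delta2^{-j}:1\le j\le M\}$, and $\eta$ over $\{\delta2^j:|j|\le M\}$.
Say that $(z,\omega,\omega')$ has type $(a,\eta)$ in the first channel if
\[
a<|g_\omega(\omega')|\le2a,\qquad \eta/2<\|[g_\omega]_a\|\le\eta.
\]
Define type $(b,\eta')$ in the second channel in the same way, using $g'_{\omega'}(\omega)$ and $[g'_{\omega'}]_b$.

We first dispose of triples with no type in the first channel, bounding $\Pi'$ by one.
By (D), integrating $\Pi$ over $y_\omega$ gives at most $2L|g_\omega(\omega')|$.
Triples with $|g_\omega(\omega')|\le\delta/n$ or $|g_\omega(\omega')|>\delta$ therefore contribute at most
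\[
2L\big(n\delta+n\av{g}^2/\delta\big)\lesssim nL\delta.
\]
Every other triple has $a<|g_\omega(\omega')|\le2a$ for some $a$.
Since $\|[g_\omega]_a\|\le\delta\sqrt n$, it has a type unless $\|[g_\omega]_a\|\le\delta/\sqrt n$.
In that case $\mu\{|g_\omega|>a\}\le\delta^2/(na^2)$, so these triples contribute at most $\sum_a4L\delta^2/a\lesssim nL\delta$.
The second channel is symmetric.
It remains to bound the contribution $\Gamma(a,\eta,b,\eta')$ of each pair of types.

\medskip\noindent\textit{Step 2: projection.}
Let $h_\omega$ be the projection of $g_\omega$ onto the closed convex set
\[
\{h\in H:\ \|h\|\le\eta,\ |h|\le a\}.
\]
Explicitly, $h_\omega=[g_\omega/c]_a$, where $c\ge1$ is the least number for which this function has norm at most $\eta$.
Thus $h_\omega$ has the sign of $g_\omega$ pointwise and $\|h_\omega\|\le\min(\eta,\|g_\omega\|)$.
On triples of type $(a,\eta)$, it equals $[g_\omega]_a$.
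Projections onto closed convex sets are firmly nonexpansive \citep{bauschke}, which here means
\begin{equation}
\|\nabla_\zeta h_\omega\|^2\le\langle\nabla_\zeta h_\omega,\nabla_\zeta g_\omega\rangle.
\label{eq:firm}
\end{equation}
Put $m=\min(\eta,\delta)$.
By \eqref{eq:firm}, \eqref{eq:dirichlet} and Lemma~\ref{lem:size},
\begin{equation}
\av{h}\lesssim m,\qquad \av{\nabla h}^2\le2\av{h}\,\av{\cN g}\lesssim m\delta.
\label{eq:hnorm}
\end{equation}
Define $h'_{\omega'}$ and $m'$ from $g'_{\omega'}$, $b$ and $\eta'$ in the same way.

For fixed $(\omega,\omega')$, abbreviate $h'=h'_{\omega'}$ and $g'=g'_{\omega'}$, and consider the real functions
\[
G(z)=|h_\omega(z)(\omega')|,\qquad
\varphi(z)=b^{-1}\big[r'_{\omega'}(z)-y'_{\omega'}\big]_{3b}.
\]
They satisfy $0\le G\le1$ and $|\varphi|\le3$.
Write $\bar\E$ for $n^{-1}\iint\E(\cdot)\,d\mu(\omega)\,d\mu(\omega')$.
Then \eqref{eq:hnorm} gives
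\begin{equation}
\bar\E G^2\lesssim m^2\le m\delta,\qquad \bar\E\|\nabla G\|^2\lesssim m\delta.
\label{eq:Gnorm}
\end{equation}

Since $\varphi$ is a nondecreasing function of $r'_{\omega'}$, we always have $\langle h',\nabla\varphi\rangle\ge0$.
Consider a triple counted in $\Gamma(a,\eta,b,\eta')$.
There $|r'_{\omega'}-y'_{\omega'}|\le2b$, so $|\nabla_\zeta\varphi|\ge|[g'(\zeta)]_b|/b$ for every $\zeta$.
Hence $\langle h',\nabla\varphi\rangle\ge\eta'^2/(4b)$.
Also $G=a$ and $|y_\omega-r_\omega|\le2a$.
The indicator of these triples is therefore at most
\[
\ind\{|y_\omega-r_\omega|\le2a\}\cdot\frac{G^2}{a^2}\cdot\frac{4b}{\eta'^2}\langle h',\nabla\varphi\rangle.
\]
The last two factors depend on $\omega$ only through $i$ and the first channel's covariate.
By (D), we may integrate the first factor separately, obtaining
\begin{equation}
\Gamma(a,\eta,b,\eta')\le\frac{16\,nLb}{a\,\eta'^2}\,I,\qquad
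I=\bar\E\big[G^2\langle h',\nabla\varphi\rangle\big].
\label{eq:GammaI}
\end{equation}

\medskip\noindent\textit{Step 3: integration by parts.}
The product rule $\nabla_\zeta(G\varphi)=G\nabla_\zeta\varphi+\varphi^\zeta\nabla_\zeta G$ and the bound $\|h'\|\le\eta'$ give
\[
G^2\langle h',\nabla\varphi\rangle\le\langle Gh',\nabla(G\varphi)\rangle+3\eta'G\|\nabla G\|.
\]
We apply Lemma~\ref{lem:ibp} to the first term, noting that
\[
\|\nabla_\zeta(Gh')\|\le\eta'|\nabla_\zeta G|+\min(G,G^\zeta)\|\nabla_\zeta h'\|.
\]
Together with \eqref{eq:Gnorm} and the Cauchy--Schwarz inequality, this yields
\begin{equation}
I\lesssim\eta'm^{3/2}\delta^{1/2}+mJ^{1/2},\qquad
J=\bar\E\int GG^\zeta\|\nabla_\zeta h'\|^2d\mu(\zeta).
\label{eq:IJ}
\end{equation}

To bound $J$, use \eqref{eq:firm} for $h'$ and the algebraic identity
\[
GG^\zeta\,\nabla_\zeta h'=\nabla_\zeta(G^2h')-(\nabla_\zeta G)\big\{(Gh')^\zeta+Gh'\big\}.
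\]
Take the inner product with $\nabla_\zeta g'$.
Apply \eqref{eq:dirichlet} to the first term, and the symmetry between $z$ and $z^\zeta$ to the second.
The result is
\[
J\le2\eta'\,\bar\E\big[G^2\|\cN g'\|+G\|\nabla G\|\,\|\nabla g'\|\big]
\lesssim\eta'\,\bar\E\big[G(G+\|\nabla G\|)(\Lambda+\varrho'_{\omega'})\big],
\]
where $\varrho'$ comes from Lemma~\ref{lem:size} for the second channel.
By \eqref{eq:Gnorm}, the part of the last expectation containing $\Lambda$ is $\lesssim\Lambda m^{3/2}\delta^{1/2}$.
Since $G\le1$, the other part is $\lesssim(m\delta)^{1/2}\sqrt n\,\av{\varrho'}$.
This is $\lesssim m^{3/2}\delta^{1/2}$, because $m\ge\delta/(2n)$.
Thus $J\lesssim\eta'\Lambda m^{3/2}\delta^{1/2}$, and \eqref{eq:IJ} becomes
\begin{equation}
I\lesssim\eta'm^{3/2}\delta^{1/2}+(\eta'\Lambda)^{1/2}m^{7/4}\delta^{1/4}.
\label{eq:I}
\end{equation}

\medskip\noindent\textit{Step 4: summation.}
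Put
\[
\chi=\frac{b\,m\,\eta^{1/2}}{a\,m'\,\eta'^{1/2}},\qquad
\beta(\eta)=\min(\eta/\delta,\ \delta/\eta)^{1/4}.
\]
Substituting \eqref{eq:I} into \eqref{eq:GammaI} gives
\[
\Gamma(a,\eta,b,\eta')\lesssim nL\chi
\left\{\delta\Big(\frac m\eta\Big)^{1/2}\frac{m'}{(\eta'\delta)^{1/2}}
+(\Lambda\delta)^{1/2}\,\frac{m'}{\eta'}\,\frac{m^{3/4}}{\delta^{1/4}\eta^{1/2}}\right\}.
\]
Here $m/\eta$ and $m'/\eta'$ are at most one.
Checking the cases above and below $\delta$ shows that $m'/(\eta'\delta)^{1/2}\le\beta(\eta')$ and $m^{3/4}/(\delta^{1/4}\eta^{1/2})\le\beta(\eta)$.
Also $\delta\le(\Lambda\delta)^{1/2}$.
Exchanging the roles of the two channels replaces $\chi$ by $1/\chi$.
Taking the smaller of the two bounds, we have
\[
\Gamma(a,\eta,b,\eta')\lesssim nL(\Lambda\delta)^{1/2}\min(\chi,1/\chi)\{\beta(\eta)+\beta(\eta')\}.
\]
For fixed $(a,\eta,\eta')$, the sum of $\min(\chi,1/\chi)$ over the dyadic values of $b$ is bounded by a constant.
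So is $\sum_\eta\beta(\eta)$.
The sum over $(\eta,\eta')$ therefore costs one factor $\log n$, and the sum over $a$ costs another.
Adding the contribution from Step~1 proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:main}]
Combine \eqref{eq:reduce} with Lemma~\ref{lem:pairs} and $\Lambda=\log^3n$.
\end{proof}

\section{Limit theorems for the coverage rate}

\begin{proof}[Proof of Theorem~\ref{thm:folds}]
For $f\in\{\psi,W\}$, write $f_i=f_0+(f_i^*-f_0)+(f_i-f_i^*)$.
Lemma~\ref{lem:main} controls the middle term, which vanishes if the reference procedure ignores its data.
For the last term, condition on the training data and seed of a fold.
The centered average over that fold has second moment at most $K\varepsilon_n/n$.
By Jensen's inequality, so does the average over all folds.
Therefore
\begin{equation}
\frac1{\sqrt n}\sum_i\{f_i(Z_i)-Pf_i\}=\frac1{\sqrt n}\sum_i\{f_0(Z_i)-Pf_0\}+o_p(1).
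\label{eq:expand}
\end{equation}
As in \eqref{eq:diag}, $\E P(f_i-f_0)^2\lesssim\varepsilon_n+L\delta_n\to0$.
Hence
\begin{equation}
\frac1n\sum_iPf_i-Pf_0\to_p0,\qquad
\frac1n\sum_i\{f_i(Z_i)-f_0(Z_i)\}^2\to_p0.
\label{eq:consistent}
\end{equation}
By the law of large numbers for bounded variables, the differences $\check q-q_n$, $\check\theta-\theta_n$, $\theta^{\CV}-\theta_n$ and $\check\sigma-\sigma_n$ all tend to zero in probability.

With $\gamma=n^{-1}\sum_iPW_i$ and $q=n^{-1}\sum_iP\psi_i$, we have the identity
\begin{equation}
\check q\,(\check\theta-\theta^{\CV})=(\check\gamma-\gamma)-\theta^{\CV}(\check q-q).
\label{eq:ratio}
\end{equation}
Substituting \eqref{eq:expand} gives \eqref{eq:linear}.
Splitting $P(W_0-\theta_n\psi_0)^2$ over covered and uncovered outcomes and using Jensen's inequality gives $\sigma_n^2\ge2\theta_n^2(1-\theta_n)^2$.
The summands in \eqref{eq:linear} are thus iid, centered and uniformly bounded, with variance bounded away from zero.
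The Lindeberg theorem and Slutsky's theorem complete the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:avg}]
First consider the \textit{complete} average on $N$ observations, taken over all ordered subsamples and all seeds.
Each fitted value is a U-statistic whose kernel is the base procedure averaged over orders and seeds.
Let $\tilde w_k$ be the quantities $w_k$ for this kernel, so that $\sum_{k\ge1}\tilde w_k\le v_n$.
The variance formula of \citet{hoeffding} gives
\[
w_k=\tilde w_k\binom sk\Big/\binom Nk\le\tilde w_k(s/N)^k.
\]
If $s/N\le e^{-1/\kappa}$, the complete average is therefore $(\kappa,\delta_n)$-regular with
\begin{equation}
\delta_n^2=e^{1/\kappa}(s/N)\,v_n\le v_n.
\label{eq:bagregular}
\end{equation}
Its mean model is that of the base procedure.
For $N=n-1$ and large $n$, a fixed $\kappa$ works because $\limsup s/n<1$.
Let $f_i^\infty$ belong to the complete average that omits $i$, and $f^\infty$ to the complete average on all $n$ observations.
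Lemma~\ref{lem:main} applies to the $f_i^\infty$ with $K=n$.

Next we compare the targets.
Each fitted value $r^\infty$ is the conditional expectation of $r_i^\infty$ given the unordered sample.
Hence
\[
\sum_{r}\E\{r_i^\infty(X)-r^\infty(X)\}^2
=\sum_{k\ge1}w_k\Big\{1-\binom{n-1}k\Big/\binom nk\Big\}
=\frac1n\sum_{k\ge1}kw_k\lesssim\frac{\delta_n^2}n.
\]
The density bound now gives
\begin{equation}
\E|Pf_i^\infty-Pf^\infty|\lesssim L\delta_n/\sqrt n.
\label{eq:target}
\end{equation}

Finally we pass to $B$ members.
The number $B_i$ that omit $i$ is binomial with parameters $B$ and $1-s/n$.
Thus $\Pr(B_i=0)\le e^{-n/\kappa}$ and $\E[B_i^{-1};B_i\ge1]\lesssim1/B$.
Given the data and $B_i$, these members are iid with mean $r_i^\infty$, and their expected conditional variance is at most $v_n$.
They do not use $Z_i$, so the density bound applies to $Y_i$.
The same argument applies to the average of all $B$ members at a fresh test point.
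Consequently
\begin{equation}
\E|f_i(Z_i)-f_i^\infty(Z_i)|+\E|Pf^{\avg}-Pf^\infty|\lesssim L\sqrt{v_n/B}+e^{-n/\kappa}.
\label{eq:mc}
\end{equation}

Lemma~\ref{lem:main}, \eqref{eq:target} and \eqref{eq:mc} show that
\[
\frac1{\sqrt n}\sum_i\{f_i(Z_i)-Pf^{\avg}\}-\frac1{\sqrt n}\sum_i\{f_0(Z_i)-Pf_0\}
\]
has expected absolute value
\[
\lesssim L^{1/2}\delta_n^{1/4}\log^{7/4}n+L\delta_n+L\sqrt{nv_n/B}+\sqrt n\,e^{-n/\kappa}.
\]
Identity \eqref{eq:ratio} also holds with $\theta^{\avg}$, $PW^{\avg}$ and $P\psi^{\avg}$ in place of $\theta^{\CV}$, $\gamma$ and $q$.
Since $\delta_n\le1$ and $B\ge n$, the first claim follows.

Under the additional assumptions, \eqref{eq:rate} and \eqref{eq:bagregular} give $\delta_n\log^7n\to0$, so the last bound tends to zero.
Thus \eqref{eq:expand} holds with $Pf^{\avg}$ in place of $Pf_i$.
So does \eqref{eq:consistent}, by \eqref{eq:diag}, \eqref{eq:target} and \eqref{eq:mc}.
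The rest of the proof of Theorem~\ref{thm:folds} applies unchanged.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:margin}]
Consider the complete averages, for which $\delta_n^2\le v_n$, and assume $\tau_n\le1$.
Let $R_n(t)$ be the remainder in Lemma~\ref{lem:main} when all intervals, including that of the mean model, are widened by $t$.
Repeat Section~\ref{sec:reduction} with $\psi_i(x)$ in place of $\ind\{v\le\psi_i(x)\}$.
Then \eqref{eq:diag} and \eqref{eq:cov} hold for each $t$.

Write $g=g_\omega(\omega')$ and $g'=g'_{\omega'}(\omega)$.
Each difference in \eqref{eq:cov} is bounded by a sum over channels.
An acceptance channel contributes $|g|$, and an endpoint channel contributes
\[
\Pi_t=\ind\{|y_\omega-r_\omega\pm t|\le|g|\},
\]
with the sign fixed by the channel.
Integrate the products over $t\in[0,\tau_n]$.
Two acceptance terms give at most $|gg'|$.
An acceptance term and an endpoint term give at most $2|gg'|$.
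For two endpoint terms,
\[
\Pi_t\,\Pi'_t\,\ind\{|g'|\le|g|\}
\le\ind\{|y_\omega-r_\omega\pm t|\le|g|\}\;\ind\{|y'_{\omega'}-r'_{\omega'}\pm t|\le|g|\}.
\]
By (D), integrating the right side over $y_\omega$ and then over $t$ gives at most $4Lg^2$.
The case $|g|\le|g'|$ is symmetric.
Since $\av{g}^2\lesssim\delta_n^2$ in every channel,
\[
\frac1{\tau_n}\int_0^{\tau_n}\E R_n(t)^2\,dt\lesssim L\delta_n+\frac{L\delta_n^2}{\tau_n}\to0.
\]

Widening changes $W_0$ by at most $2L\tau_n$ in mean square.
As $t$ is independent of the data, this changes $n^{-1/2}\sum_i\{W_0(Z_i)-PW_0\}$ by $o_p(1)$.
Bounds \eqref{eq:target} and \eqref{eq:mc} hold for each $t$, and both are $o(n^{-1/2})$ because $v_n\to0$ and $B\ge n$.
Hence \eqref{eq:expand} and \eqref{eq:consistent} hold for the widened models, with $Pf^{\avg}$ in place of $Pf_i$.
We conclude as in the proof of Theorem~\ref{thm:folds}.
\end{proof}

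\end{document}
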